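# Hidden nodes make the inverse covariance matrix of a linear non-Gaussian network arbitrary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loh and Bühlmann showed that the inverse covariance matrix of a linear structural equation model (SEM) is supported on the moralized graph, whatever the error distributions. We ask what this matrix says about the conditional independence graph when some nodes are hidden, and show that it can say nothing at all. For every connected graph $H$ and every positive definite matrix $\Sigma$, we construct a linear SEM whose observed variables have covariance $\Sigma$ and exactly the conditional independences encoded by $H$. The errors are independent, non-Gaussian and sub-Gaussian, with positive analytic densities. The proof uses orthogonal splittings of integer lattices. The phenomenon has two sharp boundaries. For errors with densities, conditional independence does force a zero in the inverse covariance matrix if no node is hidden, or if all tails are lighter than every Gaussian tail. One hidden node and sub-Gaussian tails suffice to break this implication.

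## 1 Introduction

Conditional independence graphs are often estimated from the zeros of an inverse covariance matrix. This is exact for Gaussian data (Lauritzen, 1996), but in general conditional independence and vanishing partial correlation are different properties (Baba et al., 2004). It is therefore useful to know which non-Gaussian families retain the connection. Loh and Wainwright (2013) found discrete examples. Loh and Bühlmann (2014) added the fully observed linear SEMs, whose inverse covariance matrix vanishes outside the moralized graph.

In applications, some variables of a causal network usually go unmeasured. Hiding coordinates does no harm in the Gaussian case, because the marginal is again Gaussian. We study the corresponding question for linear SEMs: *which pairs of a conditional independence graph and an inverse covariance matrix can the observed variables have?*

### 1.1 Conditional independence in linear models

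There are good reasons to expect the two objects to be tied together. In every linear SEM, d-separation implies both conditional independence and vanishing partial correlation (Spirtes et al., 1998). Non-Gaussian errors also make independence rigid. By the Darmois–Skitovich theorem, two linear forms in such errors are independent only if they share no error (Kagan et al., 1973). One might expect every conditional independence to have an equally simple linear explanation.

The closest results do not decide the matter. Zhang et al. (2018) relate conditional independence in linear non-Gaussian SEMs to independence of residuals, under a structural faithfulness assumption. Kugler et al. (2026) give a non-Gaussian SEM with a vanishing covariance but no independence, which concerns the opposite implication. A recent preprint (arXiv:2612.35099) relates cancellation of directed paths to zeros of the mixing matrix. Boeken et al. (2024) show that faithfulness is typical in several classes of Bayesian networks, whereas we ask what the exceptional distributions can look like.

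Outside linear models, one can force conditional independence by storing information in remote digits of the conditioning variable (Shah and Peters, 2020). That idea motivates our construction, but it cannot be used directly. Our variables must be linear in independent errors with smooth positive densities, so no digit can be read with certainty.

### 1.2 Our contributions

We determine all possible pairs. The only constraint is the trivial one, that variables in different connected components of the graph are uncorrelated (Theorem 3). For instance, a linear non-Gaussian SEM can have an observed vector that is a Markov chain with any prescribed nonsingular covariance matrix. The observed vector can also be taken sub-Gaussian with at most twice the Gaussian parameter, so its covariance does not come from rare events.

We then locate the boundary of this behavior. A missing edge forces a zero when no node is hidden (Proposition 7), but not when one node is hidden (Example 4). It also forces a zero when the errors have densities and $\mathbb E e^{c\epsilon^2}<\infty$ for *every* $c>0$ (Theorem 8). The errors in Theorem 3 satisfy this bound for *some* $c>0$.

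Section 2 fixes notation and introduces the error distributions. Section 3 states and proves the main theorem, and Section 4 gives the positive results. Section 5 draws consequences for estimation. The supporting results are proved in the appendices.

## 2 Background

### 2.1 Graphs and linear SEMs

A linear SEM is a random vector satisfying $X=B^TX+\epsilon$, where $B$ is the weighted adjacency matrix of a directed acyclic graph (DAG). The errors $\epsilon_l$ are independent and centered, with finite positive variances. We observe a subvector $Y=(Y_1,\dots,Y_p)$ and call the other nodes *hidden*. We write $\Sigma=\operatorname{cov}(Y)$ and $\Theta=\Sigma^{-1}$.

The vector $Y$ is *faithful* to an undirected graph $H$ if, for all disjoint sets $I,J,S$,
$$Y_I\perp\!\!\!\perp Y_J\mid Y_S\iff S\text{ separates }I\text{ from }J\text{ in }H.$$
In that case $H$ is the minimal conditional independence graph of $Y$. The implication from right to left holds whenever the density factorizes over the cliques of $H$ (Lauritzen, 1996).

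A variable $W$ is *sub-Gaussian with parameter* $s$ if $\mathbb Ee^{t(W-\mathbb EW)}\le e^{st^2/2}$ for all $t$. A vector has this property if all its projections onto unit vectors do.

### 2.2 Discrete Gaussian errors

Let $\vartheta_s(\mu)=\sum_{n\in\mathbb Z}e^{-(n-\mu)^2/2s}$. The discrete Gaussian law $\mathrm{DG}(s,\mu)$ gives the integer $n$ mass $e^{-(n-\mu)^2/2s}/\vartheta_s(\mu)$. We denote its variance by $v(s,\mu)$.

In our models the parameter $s$ governs conditional independence, while $\mu$ is free to adjust the variance. The next two lemmas are computations of a familiar kind for these laws (see Peikert, 2010; Agostini and Améndola, 2019). Proofs are in Appendix A.

**Lemma 1.** *Let $N\sim \mathrm{DG}(s,\mu)$ and $\bar v(s)=\sup_\mu v(s,\mu)$.*

*(a) The variance is continuous in $\mu$, we have $v(s,\frac12)\ge\frac14$, and $\bar v(s)\to\frac14$ as $s\to0$.*

*(b) $N$ is sub-Gaussian with parameter $\bar v(s)<\infty$. If $\mu=0$, it is sub-Gaussian with parameter $s$, so $v(s,0)\le s$.*

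*(c) If $\zeta\sim\mathcal N(0,\tau)$ is independent of $N$ and $\tau>0$, then $N+\zeta$ is non-Gaussian. Its density is positive, analytic, and proportional to*
$$\exp\Big(-\frac{(x-\mu)^2}{2(s+\tau)}\Big)\;\vartheta_{s\tau/(s+\tau)}\Big(\frac{\tau\mu+sx}{s+\tau}\Big).\tag{1}$$

Thus the density is a Gaussian density times a periodic function. Fix $\sigma>0$. For a rational matrix $P\succ0$ and an integer $L\ge1$, we say that a random vector has *type* $(P,L)$ if its density is
$$g(x)=\exp\big(-x^TPx/2\sigma+h\cdot x\big)\,\psi(x),$$
where $h\in\mathbb R^p$ and $\psi$ is positive, continuous and $L\mathbb Z^p$-periodic.

**Lemma 2.** *Let $W$ have type $(P,L)$ and density $g$. Let $A$ be a matrix with columns in $L\mathbb Z^p$, and let $Q>0$ be rational. Let $N$ be independent of $W$, with independent coordinates $N_l\sim\mathrm{DG}(\sigma/Q,\mu_l)$. Then $W+AN$ has density $g(x)\,\theta(A^TPx)$ for some positive function $\theta$. It has type $(P',L')$, where*
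$$P'=P-PA(QI+A^TPA)^{-1}A^TP=(P^{-1}+AA^T/Q)^{-1}$$
*and $L'$ depends only on $P,L,A,Q$.*

## 3 Inverse covariance matrices with hidden nodes

Our main result is the following.

**Theorem 3.** *Let $H$ be a connected graph on $\{1,\dots,p\}$, and let $\Sigma$ be any positive definite $p\times p$ matrix. There is a linear SEM with $p$ observed nodes and $O(p^2)$ hidden nodes such that:*

*(a) every error is non-Gaussian and sub-Gaussian, with a positive analytic density;*

*(b) $Y$ is faithful to $H$;*

*(c) $\operatorname{cov}(Y)=\Sigma$, and $\mathbb E e^{t\cdot Y}\le e^{t^T\Sigma t}$ for all $t\in\mathbb R^p$.*

**Remark.** If $H$ is disconnected, faithfulness makes its components independent, so $\Sigma$ must be block diagonal. Applying the theorem to each block shows that this is the only constraint.

### 3.1 Example: one hidden node

The mechanism is already visible with four nodes.

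**Example 4.** Let $X_0=\epsilon_0$ be hidden, and set
$$Y_1=X_0+\epsilon_1,\qquad Y_3=\tfrac43X_0-\tfrac13Y_1+\epsilon_3,\qquad Y_2=2X_0+\tfrac12(Y_1-Y_3)+\epsilon_2.$$
Up to centering, take $\epsilon_0=N'+\zeta_0$ and $\epsilon_2=N/4+\zeta_2$, where $N'\sim\mathrm{DG}(\sigma,\frac12)$ and $N\sim\mathrm{DG}(4\sigma,\frac12)$. Let $\zeta_0,\zeta_2,\epsilon_1,\epsilon_3$ be centered Gaussians with variances $\frac\sigma4,\frac\sigma4,\frac{3\sigma}4,\frac{2\sigma}3$. All six variables are independent.

*Then $Y_1\perp\!\!\!\perp Y_3\mid Y_2$ for every $\sigma>0$, but the partial correlation of $Y_1$ and $Y_3$ given $Y_2$ tends to $1$ as $\sigma\to0$.*

**Proof.** We have $(Y_1,Y_2-Y_1,Y_3)=\xi+N'(1,1,1)$, where
$$\xi_1=\zeta_0+\epsilon_1,\qquad \xi_2=\tfrac N4+\zeta_0+\zeta_2-\tfrac{\epsilon_1}3-\tfrac{\epsilon_3}2,\qquad \xi_3=\zeta_0-\tfrac{\epsilon_1}3+\epsilon_3.$$
The Gaussian part of $\xi$ has covariance $\sigma\operatorname{diag}(1,\frac34,1)$. Hence the $\xi_i$ are independent, and (1) shows that $\xi$ has type $(I,1)$. By Lemma 2, the density of $Y$ has the form
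$$f_1(y_1)\,f_2(y_2-y_1)\,f_3(y_3)\,\theta(y_2+y_3),$$
which gives the conditional independence.

As $\sigma\to0$, the covariance of $Y$ tends to that of $(b',2b'+b/4,b')$ for independent fair bits $b,b'$. In this limit, the two linear regression residuals are equal and nonzero. ∎

### 3.2 Splitting a lattice along a tree

For the general case we need a systematic source of conditional independences. For $a\in\mathbb Z^d$, define the inner product
$$\langle x,x'\rangle_a=x\cdot x'+(a\cdot x)(a\cdot x').$$

**Lemma 5.** *Let $N\in\mathbb Z^d$ have independent coordinates $N_l\sim\mathrm{DG}(\sigma,\mu_l)$. Let $\eta$ be independent of $N$, with density $e^{-x^2/2\sigma}\psi(x)$, where $\psi$ is positive and $1$-periodic. Suppose $\mathbb Z^d=\Lambda\oplus\Lambda'$ is orthogonal for $\langle\cdot,\cdot\rangle_a$. Then the components of $N$ in $\Lambda$ and $\Lambda'$ are conditionally independent given $a\cdot N+\eta$.*

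**Proof.** Since $\psi(u-a\cdot n)=\psi(u)$, the conditional mass at $n$ given the value $u$ is proportional to
$$\exp\big(-\langle n,n\rangle_a/2\sigma+(\mu+ua)\cdot n/\sigma\big).$$
This factorizes over $\Lambda\oplus\Lambda'$. ∎

Such splittings are rare, because they must hold over the integers. The next result arranges one at every edge of a tree simultaneously, while leaving any fixed number of coordinates essentially free. For a rooted tree $\mathcal T$, let $\mathcal T_c$ consist of $c$ and its descendants.

**Proposition 6.** *Let $\mathcal T$ be a rooted tree on $\{1,\dots,p\}$, let $M\in\mathbb R^{p\times r}$, and let $\delta>0$. There are vectors $a_1,\dots,a_p\in\mathbb Z^d$, with $r\le d\le r+10p$, and numbers $\rho_k>0$ such that:*

*(i) the first $r$ coordinates of $a_k/\rho_k$ are within $\delta$ of row $k$ of $M$;*

*(ii) $a_i\cdot a_k=0$ for $i\ne k$;*

*(iii) for each node $c$ with parent $k$, there is a decomposition $\mathbb Z^d=\Lambda_c\oplus\Lambda_c'$, orthogonal for $\langle\cdot,\cdot\rangle_{a_k}$, with*
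$$a_i\cdot\Lambda'_c=0\ \text{ for }i\in\mathcal T_c,\qquad a_i\cdot\Lambda_c=0\ \text{ for }i\notin\mathcal T_c\cup\{k\}.$$

The proof, given in Appendix B, works upward from the leaves using the Chinese remainder theorem.

### 3.3 Proof of Theorem 3

We use two kinds of discrete Gaussians. The first $r$ are nearly Bernoulli and carry the covariance. The others are nearly constant, and serve to make the conditional independences exact.

**Step 1: Target loadings.** Choose $\gamma>0$ with $5\Sigma\succ(2p-1)\gamma^2I$. Let $m_1,\dots,m_{p^2}$ be the vectors $\gamma e_i$ and $\gamma(e_i\pm e_j)$, $i<j$. Their outer products span the symmetric matrices and sum to $(2p-1)\gamma^2I$. Append the columns of $(5\Sigma-(2p-1)\gamma^2I)^{1/2}$. This gives a matrix $M$ with $r=p^2+p$ columns and $\Sigma=\frac15\sum_l m_lm_l^T$.

A surjective linear map has a right inverse that varies continuously with the map. Hence there is $\delta>0$ with the following property. Whenever $\|w_l-m_l\|_\infty\le\delta$ for all $l\le r$, and $E$ is symmetric with $\|E\|\le\delta$, we can write
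$$\Sigma-E=\sum_{l\le r}s_l\,w_lw_l^T\quad\text{with all }s_l\in(\tfrac16,\tfrac14),\tag{2}$$
$$I-E=\sum_{l\le p^2}s'_l\,w_lw_l^T\quad\text{with all }s'_l>0.\tag{3}$$

**Step 2: A Markov tree.** Apply Proposition 6 to $M$, $\delta$ and a rooted spanning tree $\mathcal T$ of $H$. Let $A$ have rows $a_k$, and set
$$W^0=AN+\eta.$$
Here $N_l\sim\mathrm{DG}(\sigma,\mu_l)$, with $\mu_l=0$ for $l>r$. Each $\eta_k$ is half the sum of a $\mathrm{DG}(2\sigma,0)$ variable and a $\mathcal N(0,2\sigma)$ variable. All these variables are independent. The parameters $\sigma,\mu_1,\dots,\mu_r$ remain free until Step 5.

By (1), each $\eta_k$ satisfies the hypothesis of Lemma 5. That lemma and Proposition 6(iii) show that, for each node $c$ with parent $k$, the vector $W^0_{\mathcal T_c}$ is independent of the remaining coordinates given $W^0_k$. Applying the chain rule with parents listed before children, we see that the density of $W^0$ factorizes over the edges of $\mathcal T$.

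The vector $\eta$ has type $(I,1)$. By Lemma 2, $W^0$ has type $(P_0,L_0)$ with $P_0=(I+AA^T)^{-1}$. This matrix is diagonal by Proposition 6(ii).

**Step 3: Faithfulness to $H$.** Choose a rational $\alpha>0$ so small that
$$P_*=P_0-\alpha\sum_{\{i,j\}\in H}(e_i+e_j)(e_i+e_j)^T\succ0.$$
We treat the edges of $H$ one at a time. Suppose the current vector has type $(P,L)$, and let $b=e_i+e_j$ correspond to the next edge. Choose an integer $\kappa>0$ with $\kappa P^{-1}b\in L\mathbb Z^p$, and put
$$Q=\kappa^2\big(\alpha^{-1}-b^TP^{-1}b\big).$$
This is positive because $P-\alpha bb^T\succeq P_*\succ0$. Now add $\kappa P^{-1}b$ times a new independent $\mathrm{DG}(\sigma/Q,0)$ variable. By Lemma 2, the density is multiplied by a function of $x_i+x_j$, and $P$ becomes $P-\alpha bb^T$. None of the added columns or the numbers $Q$ depend on $\sigma$ or $\mu$.

The final vector $W$ has a density that factorizes over the edges of $H$. So separation implies conditional independence.

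For the converse, note that the density $g$ of $W$ lies between two positive multiples of a Gaussian density $\phi$ with inverse covariance $P_*/\sigma$. The same bounds hold for all marginals. If $W_i\perp\!\!\!\perp W_j\mid W_S$, then $g_{ijS}\,g_S=g_{iS}\,g_{jS}$. Hence the quadratic polynomial
$$\log\frac{\phi_{ijS}\,\phi_S}{\phi_{iS}\,\phi_{jS}}$$
is bounded, and therefore constant. So $\phi$ satisfies the same conditional independence.

Under $\phi$, the conditional covariance given $S$ is $\sigma((P_*)_{S^cS^c})^{-1}$. The matrix being inverted is positive definite, with negative entries on the edges of $H-S$ and zeros elsewhere off the diagonal. By the Neumann series, the $(i,j)$ entry of its inverse is positive whenever $i$ and $j$ are connected in $H-S$. Thus $S$ separates $i$ from $j$, and $W$ is faithful to $H$.

**Step 4: Smooth errors.** Let $D=\operatorname{diag}(1/\rho_k)$ and $Y=D(W-\mathbb EW)$. This vector is still faithful to $H$. Listing all the discrete Gaussians used so far, we have
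$$Y=\sum_l w_l(N_l-\mathbb EN_l)+\zeta,\qquad\zeta\sim\mathcal N(0,\sigma D^2/2).$$
The first $r$ columns satisfy $\|w_l-m_l\|_\infty\le\delta$. The $p$ columns coming from $\eta$ are $De_k/2$, and we call them *private*.

There are weights $\tau_l>0$ with $\sum_l\tau_lw_lw_l^T=D^2/2$. Indeed, give small positive weights to the non-private columns other than the first $p^2$, and use (3) to complete their weighted sum to $I$. Multiply all these weights by a number $c>0$ with $cI\prec D^2/2$. The private columns then supply the positive diagonal remainder.

We may therefore realize $\zeta$ as $\sum_lw_l\zeta_l$ with independent $\zeta_l\sim\mathcal N(0,\sigma\tau_l)$. This gives
$$Y=\sum_lw_l\epsilon_l,\qquad\epsilon_l=N_l-\mathbb EN_l+\zeta_l.\tag{4}$$
Equation (4) is a linear SEM. Each non-private $\epsilon_l$ is a hidden source node, and the private terms are the errors of the observed nodes. There are at most $r+10p+\binom p2$ hidden nodes. Lemma 1 gives (a).

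**Step 5: The covariance.** By Lemma 1(b),
$$\operatorname{cov}(Y)=\sum_{l\le r}v(\sigma,\mu_l)\,w_lw_l^T+E_\sigma,\tag{5}$$
where $E_\sigma\succeq0$ is $O(\sigma)$ and does not depend on $\mu_1,\dots,\mu_r$. For small $\sigma$, apply (2) with $E=E_\sigma$. Since $v(\sigma,0)<\frac16$ and $v(\sigma,\frac12)\ge\frac14$, we can choose $\mu_l$ with $v(\sigma,\mu_l)=s_l$. Then $\operatorname{cov}(Y)=\Sigma$.

Finally, (2) gives $\sum_{l\le r}w_lw_l^T\preceq6\Sigma$. By Lemma 1, as $\sigma\to0$ we have, uniformly in $t$,
$$2\log\mathbb Ee^{t\cdot Y}\le\bar v(\sigma)\sum_{l\le r}(w_l\cdot t)^2+O(\sigma)\|t\|_2^2\le\big(\tfrac32+o(1)\big)\,t^T\Sigma t.$$
Taking $\sigma$ small proves (c). ∎

## 4 When conditional independence forces a zero

Theorem 3 uses hidden nodes and errors with tails of Gaussian order. We now show that neither can be removed. Both proofs are in Appendix C.

### 4.1 No hidden nodes

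**Proposition 7.** *Suppose all nodes are observed and the errors have densities. If $X_i$ and $X_j$ are conditionally independent given the other variables, then $\Theta_{ij}=0$.*

For smooth positive densities, this follows from the Hessian argument used in independent component analysis (Theis, 2004). Our proof needs neither smoothness nor positivity.

### 4.2 Light tails

Fix distinct nodes $i,j$ and a set $S$ containing neither. For $l\notin S$, let $\beta_{lv}$ be the sum of the products of edge coefficients over all directed paths from $l$ to $v$ with no interior node in $S$. Set $\beta_{ll}=1$. Define a graph on $S\cup\{i,j\}$ by joining $v$ and $v'$ whenever $\beta_{lv}\beta_{lv'}\ne0$ for some $l\notin S$.

**Theorem 8.** *Suppose each error has a density and satisfies $\mathbb Ee^{c\epsilon_l^2}<\infty$ for every $c>0$. Then $X_i\perp\!\!\!\perp X_j\mid X_S$ if and only if $i$ and $j$ lie in different components of this graph. In that case their partial correlation given $X_S$ is zero.*

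Taking $S$ to be the other observed nodes, we see that $\Theta$ vanishes outside the conditional independence graph of $Y$, however many nodes are hidden.

**Remark.** Both results need some continuity of the errors. If $X_1,X_2,\epsilon_3$ are independent signs, then $X_3=X_1/4+X_2/2+\epsilon_3$ determines all three. Thus $X_1\perp\!\!\!\perp X_2\mid X_3$, although $\Theta_{12}=1/8$.

## 5 Consequences for statistical estimation

Theorem 3 lets us choose the true graph and the support of $\Theta$ separately.

**Corollary 9.** *Let $H$ be connected, and let $H'$ be any graph on the same nodes with maximum degree at most $\Delta$, where $\Delta\ge1$. There is a linear SEM as in Theorem 3(a) such that $Y$ is faithful to $H$, is sub-Gaussian with parameter $4$, and has*
$$\Theta=I+\tfrac1{2\Delta}\operatorname{Adj}(H'),$$
*where $\operatorname{Adj}(H')$ is the adjacency matrix.*

**Proof.** The eigenvalues of $\Theta$ lie in $[\frac12,\frac32]$. Apply Theorem 3 to $\Sigma=\Theta^{-1}\preceq2I$. ∎

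The sub-Gaussian guarantees for the graphical Lasso depend on the distribution only through $\Sigma$ and the sub-Gaussian parameter (Ravikumar et al., 2011). Whenever their conditions hold here, the method returns $H'$ at its usual rate, even if $H'$ shares no edge with $H$.

The errors used above are nearly discrete. The failure of the zero pattern also occurs at the opposite extreme.

**Corollary 10.** *For every connected $H$ and every $\varepsilon>0$, there is a linear SEM satisfying Theorem 3(a,b) in which $\Theta$ has no zero entry, and each error density is log-concave and within a factor $1\pm\varepsilon$ of a Gaussian density.*

**Proof.** Use (4) with large $\sigma$. By (1) and the Fourier expansion (6) below, each error density is a Gaussian density of variance proportional to $\sigma$, times a periodic factor. This factor differs from $1$ by $O(e^{-c\sigma})$ in $C^2$ norm, for some $c>0$ and uniformly in $\mu_l$. Both claims about the errors follow.

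Next, $v(\sigma,\mu)=\sigma+\sigma^2(\log\vartheta_\sigma)''(\mu)$ is not constant in $\mu$, because $\vartheta_\sigma$ is periodic and nonconstant. The matrices (5) therefore cover a nonempty open set as the $\mu_l$ vary. Such a set contains a matrix whose inverse has no zero entry. ∎

## 6 Discussion

Linearity ties the inverse covariance matrix to conditional independence in a fully observed network with continuous errors. Once nodes are hidden, linearity, independent errors, smoothness and sub-Gaussian tails together impose no relation beyond connected components. An inference from one object to the other then needs a further assumption, such as faithfulness to the full DAG or the tail condition of Theorem 8.

Our models are finely tuned. They are faithful to $H$, but their conditional independences are not d-separations of the underlying DAG, and we make no claim that they are typical. We also give no lower bound on the entries of $\Theta$ in Corollary 10. It remains open whether conditional independence can coexist with a nonzero partial correlation when the errors are identically distributed with a density.

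## Appendix A. Proofs for discrete Gaussians

### A.1 Proof of Lemma 1

(a) The function $v(s,\cdot)$ is continuous, even and $1$-periodic. At $\mu=\frac12$ the mean is $\frac12$, so the variance is at least $\frac14$. For $\mu\in[0,\frac12]$ and $n\notin\{0,1\}$, we have $\mathbb P(N=n)/\mathbb P(N=0)\le e^{-|n|/2s}$. Hence $v(s,\mu)\le\mathbb E(N-\frac12)^2\le\frac14+o(1)$ uniformly in $\mu\in[0,\frac12]$.

(b) Tilting by $e^{tn}$ replaces $\mu$ by $\mu+st$. So the cumulant generating function has second derivative $v(s,\mu+st)\le\bar v(s)$. For $\mu=0$ we have $\mathbb Ee^{tN}=e^{st^2/2}\vartheta_s(st)/\vartheta_s(0)$. The ratio is at most one, since Poisson summation gives
$$\vartheta_s(\mu)=\sqrt{2\pi s}\,\Big(1+2\sum_{k\ge1}e^{-2\pi^2sk^2}\cos2\pi k\mu\Big).\tag{6}$$

(c) Completing the square in $n$ gives (1), which is positive and analytic. By Cramér's theorem, a sum of two independent variables is Gaussian only if both are. ∎

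### A.2 Proof of Lemma 2

Put $F=QI+A^TPA$ and $b=A^TPx+Q\mu-\sigma A^Th$. Since $\psi(x-An)=\psi(x)$, the density $\sum_n\mathbb P(N=n)\,g(x-An)$ is proportional to
$$g(x)\sum_ne^{-(n^TFn-2n\cdot b)/2\sigma}=g(x)\,e^{b^TF^{-1}b/2\sigma}\sum_ne^{-(n-F^{-1}b)^TF(n-F^{-1}b)/2\sigma}.$$
The left side is $g(x)$ times a function of $A^TPx$. On the right side, the middle factor changes $P$ to $P'$ and alters the linear term. The last sum is $L'\mathbb Z^p$-periodic for any multiple $L'$ of $L$ that makes $L'F^{-1}A^TP$ integral. The two expressions for $P'$ agree by the Woodbury identity. ∎

## Appendix B. The lattice construction

### B.1 Two auxiliary lemmas

Call a list of vectors in $\mathbb Z^d$ *triangular* if each vector has a marked coordinate, outside the first $r$, where it equals $1$ and all earlier vectors vanish. Such a list is linearly independent. When we add coordinates, existing vectors are padded with zeros.

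**Lemma 11.** *After adding five coordinates, a triangular list can be extended by a vector with any prescribed integer values in its first $r$ coordinates and any prescribed integer dot products with the earlier vectors. Its squared norm can be any sufficiently large integer.*

**Proof.** Support the vector on the first $r$ coordinates, the marked coordinates and the five new ones. The dot products give a unit triangular system for the marked coordinates, which has an integer solution. Put $1$ in the first new coordinate and mark it. Use the other four to set the norm, by Lagrange's four-square theorem. ∎

For a symmetric integer matrix $\Gamma$ of size $\nu$ and $u\in\mathbb Z^\nu$, call $(\Gamma,u)$ *generating* if $\Gamma\mathbb Z^\nu+\mathbb Zu=\mathbb Z^\nu$. Below, $e$ denotes the last standard basis vector of the relevant dimension.

**Lemma 12.** *Let $(\Gamma,u)$ be generating, and let $\Gamma_x=\begin{pmatrix}\Gamma&u\\u^T&x\end{pmatrix}$ for $x\in\mathbb Z$. Then $(\Gamma_x,e)$ is generating. Moreover, there are arbitrarily large $x$ for which $\det\Gamma_x$ is coprime to any given nonzero integer.*

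**Proof.** Modulo $e$, the columns of $\Gamma_x$ are those of $\Gamma$ together with $u$. This proves the first claim.

For the second, we have $\det\Gamma_x=x\det\Gamma-u^T\operatorname{adj}(\Gamma)u$. Work modulo a prime. If $\det\Gamma\not\equiv0$, some residue of $x$ makes this nonzero. Otherwise $\Gamma$ has corank one, since the pair is generating. A nonzero kernel vector $v$ then satisfies $u\cdot v\not\equiv0$, and $\operatorname{adj}(\Gamma)$ is a nonzero multiple of $vv^T$. So $\det\Gamma_x\not\equiv0$ for every $x$. The Chinese remainder theorem finishes the proof. ∎

### B.2 Proof of Proposition 6

Using Lemma 11, we build one triangular list containing a vector $y_k$ for every node and a vector $z_k$ for every non-root node. This gives $d\le r+10p$. *All dot products of a new vector with earlier vectors are set to zero unless specified otherwise.*

Let $\mathcal K_k$ consist of the vectors $y_i,z_i$ for strict descendants $i$ of $k$, followed by $y_k$. We process children before parents and maintain the invariant that $(\operatorname{Gram}\mathcal K_k,e)$ is generating.

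**Construction at node $k$.** For each child $c$ in turn, create $z_c$ with
$$z_c\cdot y_c=1,\qquad z_c\cdot z_{c'}=-1\ \text{ for earlier children }c'\text{ of }k.$$
The matrix $F_c=\operatorname{Gram}(\mathcal K_c,z_c)+ee^T$ is obtained by bordering $(\operatorname{Gram}\mathcal K_c,e)$ with corner entry $\|z_c\|^2+1$. By Lemma 12, $(F_c,e)$ is generating, and we can choose the norms so that the numbers $\det F_c$ are pairwise coprime.

Let $Z$ be the matrix whose $\nu$ columns are the lists $(\mathcal K_c,z_c)$ over all children $c$. Let $t\in\mathbb Z^\nu$ be the indicator of the columns $z_c$ just created. The only nonzero dot products between different lists are $z_c\cdot z_{c'}=-1$. Hence
$$F:=Z^TZ+tt^T=\bigoplus_cF_c.\tag{7}$$
By coprimality, $\mathbb Z^\nu/F\mathbb Z^\nu$ is cyclic of order $q=\det F$ and is generated by $t$. So there is $\chi\in\mathbb Z^\nu$ with
$$\chi\cdot t\equiv1\pmod q,\qquad F\mathbb Z^\nu=\{x\in\mathbb Z^\nu:\chi\cdot x\equiv0\pmod q\}.\tag{8}$$
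In particular $F\chi\equiv0\pmod q$, so
$$u=\frac{t+Z^TZ\chi}{q}=\frac{F\chi+(1-\chi\cdot t)\,t}{q}$$
is an integer vector.

Create $y_k$ with $Z^Ty_k=u$. For its first $r$ coordinates, round $R$ times row $k$ of $M$ to the nearest integers. Define
$$a_k=qy_k-Z\chi,\qquad\rho_k=qR.$$
For large $R$, property (i) holds. The definition of $u$ gives
$$Z^Ta_k=t.\tag{9}$$
The group generated by $u$ and the columns of $Z^TZ$ contains $t=qu-Z^TZ\chi$. It therefore contains the columns of $F$, and so equals $\mathbb Z^\nu$. Lemma 12 now gives the invariant at $k$.

At a leaf we have $\nu=0$, $q=1$ and $a_k=y_k$, and the invariant is trivial.

**Verification of (ii) and (iii).** Let $c$ be a child of $k$, and let $\Lambda_c$ be the integer span of $(\mathcal K_c,z_c)$. Work in the final space $\mathbb Z^d$, with the notation of the step at $k$.

By (9), the columns of $Z$ have Gram matrix $F$ for $\langle\cdot,\cdot\rangle_{a_k}$. For any $x\in\mathbb Z^d$, its inner products with these columns form the vector $Z^Tx+(a_k\cdot x)t$. This vector satisfies
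$$\chi\cdot\big(Z^Tx+(a_k\cdot x)t\big)\equiv(Z\chi+a_k)\cdot x=q\,y_k\cdot x\equiv0\pmod q.$$
By (8), it equals $Fn$ for some $n\in\mathbb Z^\nu$. Then $x-Zn$ is orthogonal to all columns of $Z$ for $\langle\cdot,\cdot\rangle_{a_k}$. Thus $Z\mathbb Z^\nu$ is an orthogonal summand of $\mathbb Z^d$, and by (7) so is $\Lambda_c$. Let $\Lambda_c'$ be its orthogonal complement.

Each $a_i$ lies in the integer span of $\mathcal K_i$. There are three cases for $i\ne k$.

- If $i\in\mathcal T_c$, then $a_i$ is in the span of $\mathcal K_c$, so $a_k\cdot a_i=0$ by (9). Hence $a_i\cdot x=\langle a_i,x\rangle_{a_k}=0$ for all $x\in\Lambda_c'$.
- If $i$ is a strict ancestor of $k$, then $\Lambda_c$ lies in the span of $\mathcal K_{c'}$ for a child $c'$ of $i$. Equation (9) at node $i$ gives $a_i\cdot\Lambda_c=0$.
- Otherwise, neither of $i,c$ is an ancestor of the other. The only vectors outside $\mathcal K_i$ that can have a nonzero dot product with a member of $\mathcal K_i$ are $z_i$ and the $y_h$ for strict ancestors $h$ of $i$. The generators of $\Lambda_c$ lie outside $\mathcal K_i$ and include none of these. So $a_i\cdot\Lambda_c=0$.

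This proves (iii). For (ii), equation (9) makes $a_k$ orthogonal to $a_i$ for every strict descendant $i$. The third case covers the remaining pairs, because $a_c\in\Lambda_c$. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Proposition 7

Let $\alpha,\beta$ be columns $i,j$ of $(I-B)^T$, and let $h_l$ be the square root of the density of $\epsilon_l$. For each $s,t$, conditional independence implies that the density $g$ of $X$ satisfies
$$g(x)\,g(x+se_i+te_j)=g(x+se_i)\,g(x+te_j)\quad\text{for almost every }x.$$
Taking square roots and passing to error coordinates gives
$$\prod_lh_l(x_l)\,h_l(x_l+s\alpha_l+t\beta_l)=\prod_lh_l(x_l+s\alpha_l)\,h_l(x_l+t\beta_l).\tag{10}$$
For small $s,t$, the $l$th factor on each side has a positive finite integral, by continuity of translation in $L^2$.

Fix $l$ with $\alpha_l\beta_l\ne0$. Take $s\alpha_l=-t\beta_l=u$ and integrate out the other coordinates. For every small $u$ we obtain
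$$h_l(x+u)\,h_l(x-u)=c(u)\,h_l(x)^2\quad\text{almost everywhere},\qquad c(u)>0.\tag{11}$$
Up to null sets, $\{h_l>0\}$ is therefore invariant under all small translations, so it has full measure. A constant second difference of $\log h_l$ at step $u$ gives a constant second difference at every integer multiple of $u$. Thus (11) holds for all $u$.

It follows that the sum and difference of two independent copies of $\epsilon_l$ are independent. By the Kac–Bernstein theorem (Kagan et al., 1973), $\epsilon_l$ is Gaussian.

In (10), the factors with $\alpha_l\beta_l=0$ agree on the two sides. Comparing the remaining Gaussian factors gives $\sum_l\alpha_l\beta_l/\operatorname{var}(\epsilon_l)=0$. This sum is $\Theta_{ij}$. ∎

### C.2 Proof of Theorem 8

For $v\in S\cup\{i,j\}$, put
$$U_v=\mathbf 1_{\{v\in S\}}\,\epsilon_v+\sum_{l\notin S}\beta_{lv}\epsilon_l.$$
Repeated substitution of the structural equations shows that $X_v-U_v$ is a linear combination of variables in $S$ that precede $v$. So $U_S$ is an invertible linear image of $X_S$. Replacing $X$ by $U$ changes neither the conditional independence nor the partial correlation in question. Two nodes are adjacent in our graph exactly when their forms $U_v$ share an error.

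If $i$ and $j$ are in different components, the $U_v$ fall into two independent groups that separate $i$ from $j$. This gives both the conditional independence and the zero partial correlation.

Now suppose that the conditional independence holds and that $i=v_0,v_1,\dots,v_{k+1}=j$ is a shortest path. For $0\le h\le k$, choose an error $\epsilon_{l_h}$ shared by $U_{v_h}$ and $U_{v_{h+1}}$. By minimality, it occurs in no other form on the path. We can therefore choose $c_0=1,c_1,\dots,c_{k+1}$ successively so that
$$W=\sum_hc_hU_{v_h}$$
contains none of the $\epsilon_{l_h}$.

Let $J$ consist of $l_0,\dots,l_k$ and the nodes of $S$ off the path. Then $W$ does not involve $\epsilon_J$. The coefficient matrix of $\epsilon_J$ in $(U_i,U_S)$ is square and triangular with nonzero diagonal, when the path is listed first. Hence
$$(U_i,U_S)=(V,V')+\text{a function of }\epsilon_{J^c},$$
where $(V,V')$ is an invertible linear image of $\epsilon_J$. This pair has a density, so $\kappa=\mathbb E\operatorname{var}(V\mid V')>0$.

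Tilt the distribution by $e^{\lambda W}$. The errors stay independent, and the law of $\epsilon_J$ is unchanged. The conditional independence persists, because $e^{\lambda W}$ is a product of functions of the individual $U_v$. Therefore, for every $\lambda$,
$$\operatorname{var}_\lambda(W)\ge\mathbb E_\lambda\operatorname{var}_\lambda(W\mid U_S)\ge\mathbb E_\lambda\operatorname{var}_\lambda(U_i\mid U_S)\ge\mathbb E_\lambda\operatorname{var}_\lambda(U_i\mid U_S,\epsilon_{J^c})=\kappa.$$
Integrating twice gives $\log\mathbb Ee^{\lambda W}\ge\kappa\lambda^2/2$.

On the other hand, the tail assumption and the inequality $t\epsilon\le c\epsilon^2+t^2/4c$ give $\log\mathbb Ee^{t\epsilon_l}=o(t^2)$ as $|t|\to\infty$. Since $W$ is a finite linear combination of independent errors, $\log\mathbb Ee^{\lambda W}=o(\lambda^2)$. This is a contradiction. ∎
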